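# Exact Parameter Ranges for the Viscosity Relaxed CQ Algorithm with a Dual Variable

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Zhao and Hou combined half-space projections, a dual variable and a viscosity term in a strongly convergent algorithm for the split feasibility problem. We determine how far their conditions can be weakened, for a constant dual parameter $\lambda>0$, step sizes $\mu_n\in(0,2/\|A\|^2]$ and viscosity parameters $\beta_n\in(0,1)$. We give necessary and sufficient conditions for convergence on all consistent finite-dimensional problems. For step sizes bounded away from zero, we do the same in Hilbert spaces. Both criteria allow every contraction and require $\lambda<4/3$, but they differ in the step sizes. For example, with $\lambda<4/3$ and $\beta_n=1/(n+2)$, the periodic choice $\mu_n\|A\|^2=1,2,2,1,2,2,\dots$ always gives convergence in finite dimensions, while in a Hilbert space even weak convergence can fail. Planar examples show failure at $\lambda=4/3$ and at $\mu_n\equiv2/\|A\|^2$. At these endpoints the algorithm with exact projections still converges, for constant step sizes and the same $\beta_n$.

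**Keywords:** split feasibility problem; relaxed CQ algorithm; dual variable; viscosity approximation; counterexample

## 1. Introduction

All spaces in this paper are real Hilbert spaces, and $I$ is the identity operator. Given closed convex sets $C\subseteq H_1$, $Q\subseteq H_2$ and a nonzero bounded linear operator $A:H_1\to H_2$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Phi=\{u\in C: Au\in Q\}. \tag{1}$$

We always assume that $\Phi\neq\emptyset$.

Byrne's CQ algorithm [2] solves the SFP by means of the projections $P_C$ and $P_Q$. These may be expensive to compute. Suppose that

$$C=\{u: c(u)\le0\},\qquad Q=\{v: q(v)\le 0\}, \tag{2}$$

where $c$ and $q$ are real-valued convex functions whose subdifferentials are everywhere nonempty and bounded on bounded sets. Following Fukushima [3], Yang [4] replaced $C$ and $Q$ at the iterate $u_n$ by

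$$C_n=\{u: c(u_n)+\langle\xi_n,u-u_n\rangle\le0\},\qquad Q_n=\{v: q(Au_n)+\langle\eta_n,v-Au_n\rangle\le0\}, \tag{3}$$

where $\xi_n\in\partial c(u_n)$ and $\eta_n\in\partial q(Au_n)$. Xu [5] proved weak convergence of this relaxed CQ algorithm in Hilbert spaces.

Strong convergence can be obtained by the methods of Halpern [6] and Moudafi [7]. See [8,9] for relaxed CQ algorithms and [10] for quasi-nonexpansive mappings. The theorems in [8–10] keep the step size away from the value at which a projection turns into a reflection.

Wang, Zhao and Hou [11] added the dual variable of Chen, Huang and Zhang [12]. With a $\rho$-contraction $h:H_1\to H_1$ and arbitrary $u_0,e_0\in H_1$, their viscosity algorithm is

$$\begin{cases}
t_n=u_n-\mu_nA^*(I-P_{Q_n})Au_n,\\
\bar e_n=(I-P_{C_n})(t_n+(1-\lambda)e_n),\\
\bar u_n=t_n-\lambda\bar e_n,\\
e_{n+1}=\beta_nh(e_n)+(1-\beta_n)\bar e_n,\\
u_{n+1}=\beta_nh(u_n)+(1-\beta_n)\bar u_n.
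\end{cases}\tag{4}$$

Let $u^*$ be the unique solution of $u^*=P_\Phi h(u^*)$, and put

$$\gamma_n=\mu_n\|A\|^2,\qquad \sigma_n=\gamma_n(2-\gamma_n).$$

Theorem 2 of [11] gives $(u_n,e_n)\to(u^*,0)$ if $\beta_n\to0$, $\sum\beta_n=\infty$, $0<\lambda<1$, $\rho<1/\sqrt2$ and $\liminf\sigma_n>0$.

For the method of [12], Li and Yan [13] proved convergence for $\lambda<4/3$ and showed that this bound is sharp. Related bounds appear in [14,15]. These results concern fixed operators and have no viscosity term. The obstruction at the endpoint is an undamped oscillation, which one may expect viscosity to remove. It does so when the projections are exact (Theorem 3). With the half-spaces (3), however, the viscosity term can feed the oscillation.

We find the exact conditions for Algorithm (4), assuming throughout that $\lambda>0$, $\gamma_n\in(0,2]$ and $\beta_n\in(0,1)$. For $0<\delta\le1$, define the *window*

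$$W_n(\delta)=\{k\ge n:\ \beta_n+\dots+\beta_k\le\delta\},$$

and consider the following conditions:

- **(A1)** $\lambda<4/3$.
- **(A2)** $\beta_n\to0$ and $\sum_n\beta_n=\infty$.
- **(A3)** $\displaystyle\lim_{n\to\infty}\sum_{k\in W_n(\delta)}\sigma_k=\infty$ for every $\delta\in(0,1]$.
- **(A4)** $\displaystyle\lim_{n\to\infty}\sum_{k\in W_n(1)}\frac{\beta_k^2}{\beta_k+\sigma_k+\sigma_{k+1}}=0$.

Theorem 1 shows that Algorithm (4) converges to $(u^*,0)$ on all finite-dimensional problems if and only if (A1), (A2) and (A3) hold. Theorem 2 shows that, when $\inf\gamma_n>0$, it does so in all Hilbert spaces if and only if (A1), (A2) and (A4) hold. Every $\rho<1$ is allowed.

The extension to $\lambda<4/3$ and $\rho<1$ needs only a suitable norm. The main work lies in the two step-size criteria and the examples that prove necessity. We know of no earlier necessary and sufficient step-size condition even for $\lambda=1$ and constant $h$, where (4) is a Halpern-type relaxed CQ algorithm.

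Section 2 contains the basic estimates. Sections 3 and 4 treat finite-dimensional spaces and general Hilbert spaces. Section 5 gives examples and a comparison with exact projections.

## 2. Preliminaries

We write $x_+=\max\{x,0\}$. The letter $K$ denotes constants that do not depend on the iteration index. The *mass* of an index set $S$ is $\sum_{k\in S}\beta_k$. Under (A2), the windows are finite and the mass of $W_n(\delta)$ tends to $\delta$.

**Definition 1.** *The parameters $(\lambda,\{\gamma_n\},\{\beta_n\})$ are admissible for a class of problems (1)–(2) if Algorithm (4) satisfies $(u_n,e_n)\to(u^*,0)$ in norm for every problem in the class, every contraction $h$, all initial points and all choices of subgradients.*

In all our counterexamples, $h$ is constant and the primal sequence $\{u_n\}$ fails to converge to $u^*$.

**Lemma 1** ([16]). *Let $T$ be a nonexpansive self-mapping of a Hilbert space with $\operatorname{Fix}T\ne\emptyset$, and let $f$ be a contraction. If (A2) holds and $\sum|\beta_{n+1}-\beta_n|<\infty$, then the sequence $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)Tx_n$ converges in norm to the unique solution of $x=P_{\operatorname{Fix}T}f(x)$.*

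**Lemma 2.** *Assume (A2). Let $0<\alpha\le1$, and let $\varepsilon,V_n,x_n\ge0$ satisfy*

$$V_{n+1}\le(1-\alpha\beta_n)V_n+\alpha\beta_n\varepsilon+x_n,\qquad \sum_{k\in W_n(1)}x_k\to0 .$$

*Then $\limsup V_n\le\varepsilon$.*

**Proof.** The numbers $U_n=(V_n-\varepsilon)_+$ satisfy $U_{n+1}\le(1-\alpha\beta_n)U_n+x_n$. Split the indices into consecutive windows $W_{n_j}(1)=[n_j,n_{j+1})$. Their masses are eventually at least $1/2$, so $U_{n_{j+1}}\le e^{-\alpha/2}U_{n_j}+o(1)$. Hence $U_{n_j}\to0$. On the $j$th window, $U_n\le U_{n_j}+o(1)$. □

For $0<\lambda\le4/3$, put

$$p=\tfrac12\lambda(2-\lambda),\qquad \kappa=p-\lambda|1-\lambda|=\tfrac12\lambda\min\{\lambda,\,4-3\lambda\},$$

and give $H_1\times H_1$ the Hilbert norm $|(u,e)|^2=\|u\|^2+p\|e\|^2$. We use the notation

$$w_n=(u_n,e_n),\quad \bar w_n=(\bar u_n,\bar e_n),\quad w^*=(u^*,0),\quad r_n=(I-P_{Q_n})Au_n,$$

$$E_n=\|r_n\|^2+\|e_n\|^2+\|\bar e_n\|^2,\qquad v_n=c(u_n)_++q(Au_n)_++\|e_n\|.$$

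**Lemma 3.** *If $0<\lambda\le4/3$ and $z\in\Phi$, then*

$$|\bar w_n-(z,0)|^2\le|w_n-(z,0)|^2-\kappa\left(\|e_n\|^2+\|\bar e_n\|^2\right)-\frac{\sigma_n}{\|A\|^2}\|r_n\|^2. \tag{5}$$

**Proof.** The mappings $I-P_{Q_n}$ and $I-P_{C_n}$ are firmly nonexpansive and vanish at $Az$ and $z$, respectively. Therefore

$$\langle r_n,Au_n-Az\rangle\ge\|r_n\|^2,\qquad \langle\bar e_n,t_n-z\rangle\ge\|\bar e_n\|^2-(1-\lambda)\langle e_n,\bar e_n\rangle .$$

The first inequality gives $\|t_n-z\|^2\le\|u_n-z\|^2-\sigma_n\|r_n\|^2/\|A\|^2$. The second gives

$$\|\bar u_n-z\|^2\le\|t_n-z\|^2-2p\|\bar e_n\|^2+\lambda|1-\lambda|\left(\|e_n\|^2+\|\bar e_n\|^2\right).$$

Adding $p\|\bar e_n\|^2$ proves (5). □

**Lemma 4.** *Assume (A1) and (A2). Then $\{w_n\}$, $\{\bar w_n\}$ and $\{E_n\}$ are bounded, and:*

*(a) $\sum_{k\in W_n(1)}\sigma_kE_k\le K$;*

*(b) $v_n\le K\sqrt{E_n}$, and both $|w_{n+1}-w_n|$ and $v_{n+1}$ are at most $K(\sqrt{E_n}+\beta_n)$;*

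*(c) if $\sum_{k\in W_n(1)}\beta_kv_{k+1}\to0$, then $w_n\to w^*$.*

**Proof.** The mapping $\mathbf h(u,e)=(h(u),h(e))$ is a $\rho$-contraction for $|\cdot|$. By (5),

$$|w_{n+1}-w^*|\le(1-(1-\rho)\beta_n)|w_n-w^*|+\beta_n|\mathbf h(w^*)-w^*|.$$

Together with $\|r_n\|\le\|A\|\|u_n-u^*\|$, this gives the boundedness assertions.

Put $V_n=|w_n-w^*|^2$ and $\psi_n=\langle h(u^*)-u^*,u_n-u^*\rangle+p\langle h(0),e_n\rangle$. Write

$$w_{n+1}-w^*=\big[\beta_n(\mathbf h(w_n)-\mathbf h(w^*))+(1-\beta_n)(\bar w_n-w^*)\big]+\beta_n(\mathbf h(w^*)-w^*).$$

We apply $|x+y|^2\le|x|^2+2\langle y,x+y\rangle$, the convexity of $|\cdot|^2$, and (5). Since $\kappa>0$, $\sigma_n\le1$ and $\sup\beta_n<1$, there is $\kappa'>0$ such that

$$V_{n+1}\le(1-(1-\rho^2)\beta_n)V_n-\kappa'\sigma_nE_n+2\beta_n\psi_{n+1}. \tag{6}$$

Summing (6) over a window proves (a).

Since $Au_n-r_n\in Q_n$ and $t_n+(1-\lambda)e_n-\bar e_n\in C_n$, we have

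$$q(Au_n)\le\|\eta_n\|\|r_n\|,\qquad c(u_n)\le\|\xi_n\|\,\|\mu_nA^*r_n-(1-\lambda)e_n+\bar e_n\|.$$

Hence $v_n\le K\sqrt{E_n}$. From (4), $|\bar w_n-w_n|\le K\sqrt{E_n}$ and $|w_{n+1}-\bar w_n|\le K\beta_n$. As $c$ and $q$ are Lipschitz on bounded sets, (b) follows.

For (c), we claim that for each $\varepsilon>0$ there is $K_\varepsilon$ with $\psi_n\le\varepsilon+K_\varepsilon v_n$ for all $n$. Otherwise there are indices $n_j$ with $\psi_{n_j}>\varepsilon$ and $v_{n_j}\to0$. By weak lower semicontinuity, a weak cluster point $\hat u$ of $\{u_{n_j}\}$ lies in $\Phi$. It satisfies $\langle h(u^*)-u^*,\hat u-u^*\rangle\ge\varepsilon$, which contradicts $u^*=P_\Phi h(u^*)$.

Now (6) and Lemma 2 give $\limsup V_n\le2\varepsilon/(1-\rho^2)$ for every $\varepsilon>0$. □

## 3. Convergence Theorems in Finite-Dimensional Spaces

We begin with two planar examples. In the first, the iterates at $\lambda=4/3$ move a fixed distance away from the solution, although they may start arbitrarily close to it. Part (b) is the linear instability of [13] in our setting.

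**Lemma 5.** *Assume (A2). Let $H_1=H_2=\mathbb R^2$, $A=I$, $q\equiv-1$ and*

$$c(x,y)=\max\{7|x|,\ 6|x|+y\}.$$

*Let $u_0=(x_0,0)$ with $x_0\ne0$, and let $e_0=0$. For every choice of subgradients:*

*(a) if $\lambda=4/3$ and $h\equiv(0,1)$, then $u^*=0$ and $\liminf\|u_n\|\ge1/16$;*

*(b) if $\lambda>4/3$ and $h\equiv0$, then $\|u_n\|\to\infty$.*

**Proof.** Here $\Phi=\{0\}\times(-\infty,0]$ and $t_n=u_n$.

(a) Let $\mathcal K$ be the set of pairs which, possibly after a change of sign of both first coordinates, have the form

$$u=(x,y),\quad e=(-b,f),\qquad x>0,\quad 0\le b\le3x,\quad 0\le f\le y. \tag{7}$$

On $\mathcal K$, define $J=x+\frac23b+\frac15y$. We show that $w_n\in\mathcal K$ implies $\bar w_n\in\mathcal K$ and $J(\bar w_n)\ge J(w_n)$.

By symmetry, assume that $w_n$ has the form (7). Then $C_n=\{z:\langle(1,s),z\rangle\le0\}$ for some $s\in[0,1/6]$, and $s=0$ unless $y\ge x$. Put

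$$X=x+\tfrac b3\in[x,2x],\qquad Y=y-\tfrac f3\in[\tfrac23y,\,y],\qquad \alpha=\frac{X+sY}{1+s^2}.$$

Then $\bar e_n=(\alpha,s\alpha)$ and $\bar u_n=(x-\frac43\alpha,\ y-\frac43s\alpha)$.

If $s>0$, then $X\le2y$, so $Y-sX\ge y/3$ and $(1+s^2)\alpha\le13y/6$. Consequently

$$\alpha-X=\frac{s(Y-sX)}{1+s^2}\ge\frac2{13}s\alpha,\qquad s\alpha\le\frac{13}{36}y. \tag{8}$$

Both inequalities also hold for $s=0$. They give $\frac43\alpha-x\ge\alpha/3>0$ and $0\le s\alpha\le y-\frac43s\alpha$. Thus $\bar w_n\in\mathcal K$, with the signs of the first coordinates reversed. Moreover, by (8),

$$J(\bar w_n)-J(w_n)=2(\alpha-X)-\tfrac4{15}s\alpha\ge0.$$

The viscosity step preserves $\mathcal K$ and yields

$$J(w_{n+1})\ge(1-\beta_n)J(w_n)+\beta_n/5.$$

Since $w_0\in\mathcal K$, we obtain $\liminf J(w_n)\ge1/5$. Finally, $J\le3x+y/5\le\frac{16}5\|u\|$ on $\mathcal K$.

(b) All second coordinates vanish. Up to the same symmetry, $u_n=(x,0)$ and $e_n=(-b,0)$ with $x>0$ and $b\ge0$. One iteration replaces $(x,b)$ by

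$$(1-\beta_n)\big((\lambda-1)(x+\lambda b),\ x+(\lambda-1)b\big).$$

Put $J_n=x+\frac23b$. Since $(\lambda-1)(\lambda+\frac23)\ge\frac23(\lambda-\frac13)$ for $\lambda\ge4/3$, we have $J_{n+1}\ge(1-\beta_n)(\lambda-\frac13)J_n$. Hence $J_n\to\infty$, and $\|u_{n+1}\|\ge(1-\beta_n)(\lambda-1)J_n\to\infty$. □

The second example gives a lower bound for the error at every iteration and for all parameters.

**Lemma 6.** *Let $H_1=H_2=\mathbb R^2$, $A=I$, $c\equiv-1$, $h\equiv(0,1)$, $u_0=(1,1)$ and*

$$q(x,y)=\max\{8|x|,\ 4|x|+y\}.$$

*Let $\eta_n$ be the gradient of any of the four linear pieces of $q$ that is active at $u_n$. Then $u^*=0$ and*

$$\|u_{n+1}\|\ge(1-\beta_n)\sqrt{1-\sigma_n}\,\|u_n\|+\beta_n/\sqrt2. \tag{9}$$

**Proof.** Again $\Phi=\{0\}\times(-\infty,0]$. We have $\bar u_n=t_n=u_n-\gamma_nr_n$.

Let $D=\{(x,y):|x|\le y\}$, and suppose that $u_n=(x,y)\in D$. By symmetry, we may assume that $x\ge0$ and that $\eta_n$ is $(8,0)$ or $(4,1)$. In the first case, $u_n-2r_n=(-x,y)\in D$. In the second case $y\ge4x$, and

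$$u_n-2r_n=\tfrac1{17}(-15x-8y,\ 15y-8x)\in D,$$

because $23x\le7y$. By convexity, $t_n\in D$ and $u_{n+1}\in D$. Thus all iterates lie in $D$.

The boundary of $Q_n$ contains the origin, so

$$\|t_n\|^2=\|u_n\|^2-\sigma_n\|r_n\|^2\ge(1-\sigma_n)\|u_n\|^2.$$

Write $t_n=\|t_n\|\nu$ with a unit vector $\nu\in D$. Then $\|u_{n+1}\|\ge\langle u_{n+1},\nu\rangle\ge(1-\beta_n)\|t_n\|+\beta_n/\sqrt2$. □

**Theorem 1.** *Let $\lambda>0$, $\gamma_n\in(0,2]$ and $\beta_n\in(0,1)$. The following are equivalent:*

*(i) the parameters are admissible for all problems with $\dim H_1<\infty$;*

*(ii) they are admissible for all problems with $H_1=H_2=\mathbb R^2$ and $A=I$;*

*(iii) (A1), (A2) and (A3) hold.*

**Proof.** Clearly (i) implies (ii).

Assume (ii). By (9), $\beta_n\to0$. For $c\equiv q\equiv-1$ and $h\equiv0$, we have $u^*=0$ and $u_n=u_0\prod_{k<n}(1-\beta_k)$, so $\sum\beta_n=\infty$. This proves (A2), whose necessity goes back to Halpern [6]. Lemma 5 now gives (A1).

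Suppose that (A3) fails. Then there are $\delta$ and $M$ such that $\sum_{k\in W_n(\delta)}\sigma_k\le M$ for infinitely many $n$. Such a window contains at most $2M$ indices with $\sigma_k>1/2$. For large $n$, it therefore contains an interval $S$ of mass at least $\delta/(4M+2)$ on which $\sigma_k,\beta_k\le1/2$. On $S$ we have $(1-\beta_k)\sqrt{1-\sigma_k}\ge e^{-2\beta_k-\sigma_k}$. Iterating (9) over $S$ gives

$$\|u_{1+\max S}\|\ge\frac{e^{-M-2}\,\delta}{\sqrt2\,(4M+2)}.$$

This contradicts $u_n\to0$ and proves (iii).

Now assume (iii) and $\dim H_1<\infty$. Let $\Delta_n$ be the distance from $w_n$ to $\Phi\times\{0\}$ in the norm $|\cdot|$. By (5) and boundedness,

$$\Delta_{n+1}\le\Delta_n+K\beta_n.$$

Fix $\delta$ and split the large indices into consecutive windows $W_{n_j}(\delta)$. Let $k_j$ minimize $E_k$ over the $j$th window. By (A3) and Lemma 4(a), $E_{k_j}\to0$, and hence $v_{k_j}\to0$. Compactness gives $\Delta_{k_j}\to0$.

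For $k_j\le n\le k_{j+1}$, we have $\Delta_n\le\Delta_{k_j}+2K\delta$. Since $\delta$ is arbitrary, $\Delta_n\to0$. Thus $v_n\to0$, and Lemma 4(c) proves (i). □

## 4. Strong Convergence Theorems in Hilbert Spaces

In infinite dimensions, a point may violate the constraints only slightly and still be far from $\Phi$. We use this to make two consecutive steps with $\gamma_n$ near $2$ increase the norm of the iterate. The first step turns the iterate towards the constant value of $h$, and the viscosity term then lengthens it. The second step stores the longer vector in a new direction, in which $q$ is almost flat.

Passing a vector along an orthonormal sequence is an idea familiar from Hundal's example [17]. Building a function as a supremum of affine pieces fitted to the iterates is standard in complexity lower bounds [18]. The next lemma is the form of this device that we need.

**Lemma 7.** *Let $a,u_n,d_n$ be vectors in a Hilbert space $H$ with*

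$$u_{n+1}=\beta_na+(1-\beta_n)(u_n-d_n), \tag{10}$$

$$\|d_n\|^2<\gamma_n\langle d_n,u_n\rangle. \tag{11}$$

*Suppose that there are weights $\omega_n>0$ such that*

$$\omega_n\langle d_n,u_j\rangle\le\omega_j\langle d_j,u_j\rangle\ \text{ for all } n,j,\qquad \sup_n\omega_n^2\langle d_n,u_n\rangle<\infty. \tag{12}$$

*Then there are a consistent problem on $H_1=H\times\ell^2$, a constant $h$ and an initial point for which the primal iterates of (4) have $H$-components $u_n$. In this problem, $A$ is an isometry, $c\equiv-1$, and $q$ is Lipschitz and is differentiable at the image of every iterate.*

**Proof.** Let $\{\chi_n\}$ be the standard basis of $\ell^2$. Choose $\epsilon_n>0$ so small that

$$\epsilon_n^2+\epsilon_{n+1}^2(1-\beta_n)^{-2}\le\gamma_n\langle d_n,u_n\rangle-\|d_n\|^2\quad\text{for all } n,$$

and put

$$\tilde u_n=(u_n,\epsilon_n\chi_n),\qquad \tilde d_n=\Big(d_n,\ \epsilon_n\chi_n-\frac{\epsilon_{n+1}}{1-\beta_n}\chi_{n+1}\Big).$$

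These vectors satisfy (10) with $(a,0)$ in place of $a$. There are real numbers $\zeta_n$ with $\|\tilde d_n\|^2+\zeta_n^2=\gamma_n\langle\tilde d_n,\tilde u_n\rangle$. Define

$$H_2=H_1\times\mathbb R,\quad Au=(u,0),\quad h\equiv(a,0),\quad \eta_n=\omega_n(\tilde d_n,\zeta_n),\quad q(v)=\sup_n\langle\eta_n,v\rangle.$$

We have $\|\eta_n\|^2=\gamma_n\omega_n^2\langle\tilde d_n,\tilde u_n\rangle\le6\omega_n^2\langle d_n,u_n\rangle$. Hence $q$ is convex and Lipschitz, and $0\in\Phi$.

Next, $\langle\tilde d_j,\tilde u_j\rangle=\langle d_j,u_j\rangle+\epsilon_j^2$, while $\langle\tilde d_n,\tilde u_j\rangle\le\langle d_n,u_j\rangle$ for $n\ne j$. By (12), the $j$th linear form exceeds all the others at $A\tilde u_j$ by at least $\omega_j\epsilon_j^2$. Thus $q$ equals this form near $A\tilde u_j$, and

$$\gamma_jA^*(I-P_{Q_j})A\tilde u_j=\gamma_j\frac{\omega_j\langle\tilde d_j,\tilde u_j\rangle}{\|\eta_j\|^2}\,\omega_j\tilde d_j=\tilde d_j.$$

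Since $\mu_j=\gamma_j$ and $\bar e_j=0$, Algorithm (4) started at $\tilde u_0$ generates $\{\tilde u_j\}$. □

**Lemma 8.** *Assume (A2) and $\inf\gamma_n>0$, and suppose that (A4) fails. Then there is a problem in separable Hilbert spaces, of the type described in Lemma 7, for which the primal iterates do not converge weakly.*

**Proof.** We construct sequences satisfying (10)–(12).

*Step 1: Selection of indices.* There is $\varepsilon\in(0,1/2]$ such that the sum in (A4) is at least $2\varepsilon$ for infinitely many windows $W=W_n(1)$. The indices $j$ with $\sigma_j+\sigma_{j+1}>\beta_j/\varepsilon$ contribute at most $\varepsilon$ to this sum. The remaining indices therefore have mass at least $\varepsilon$.

Put $\gamma_*=\min\{1,\inf\gamma_n\}$ and $M=1/(\varepsilon\gamma_*)$. Each of these windows contains a set $S$ of indices of equal parity with

$$\sum_{j\in S}\beta_j\ge\frac\varepsilon2,\qquad (2-\gamma_j)+(2-\gamma_{j+1})\le M\beta_j\quad(j\in S). \tag{13}$$

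Set $y_*=1/(12M)\le\varepsilon/12$ and $b_n=\beta_n/(1-\beta_n)$.

*Step 2: The iterates.* Let $H$ have the orthonormal basis $g_0,g_1,\dots,f_0,f_1,\dots$, and put

$$a=\sum_{i\ge0}2^{-i}g_i,\qquad a_k=\sum_{i\le k}2^{-i}g_i,\qquad \tau_k=a-a_k,\qquad \theta_k=2^{-k-5}.$$

The construction proceeds in stages $k=0,1,\dots$. Within stage $k$ we write $\theta=\theta_k$.

At the start of stage $k$, choose a later window $W$ with a set $S$ as in (13). Take it so late that

$$\beta_n\le\theta_{k+1}^2/M\quad(n\ge\min W),\qquad \prod_{n=\min W}^{1+\max W}(1-\beta_n)\ge\frac13. \tag{14}$$

This is possible because $\beta_n\to0$ and the product tends to $1/e$.

Each index will be *low* or *high*. At a low index of stage $k$, the iterate has the form

$$u_n=\tau_k+L_nz,\qquad L_n>0,$$

where $z\neq g_0$ is a basis vector orthogonal to $\tau_k$. Stage $0$ starts with $z=f_0$ and a large $L_0$, fixed in Step 3. Stage $k\ge1$ starts at $\tau_{k-1}=\tau_k+32\theta g_k$, so with $z=g_k$.

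If $n$ is low and $n\notin S$, we make the *single step*

$$d_n=b_n\big(a_k-\langle a_k,z\rangle z+\theta z\big).$$

By (10), the index $n+1$ is low, with the same $z$ and

$$L_{n+1}=(1-\beta_n)L_n+\beta_n(\langle a_k,z\rangle-\theta). \tag{15}$$

If $n\in S$, we make a *double step*. Put

$$B=\frac1{(1-\beta_n)(1-\beta_{n+1})}-1,\qquad Y=(\gamma_n-1)L_n-\theta B,\qquad y=\beta_n+(1-\beta_n)Y,$$

$$d_n=L_nz-Yg_0+B(a_k-g_0).$$

Then (10) gives

$$u_{n+1}=\tau_k+yg_0-b_{n+1}(a_k-g_0), \tag{16}$$

and we call $n+1$ high. Next put

$$d_{n+1}=(y+b_{n+1})g_0-Zf_{n+1},\qquad Z=\begin{cases}(\gamma_{n+1}-1)y-\theta b_{n+1},&y<y_*,\\ 0,&y\ge y_*.\end{cases}$$

By (10), $u_{n+2}=\tau_k+(1-\beta_{n+1})Zf_{n+1}$.

If $y<y_*$, the stage continues from the low index $n+2$ with $z=f_{n+1}$. If $y\ge y_*$, then $u_{n+2}=\tau_k$ and stage $k+1$ begins. Double steps do not overlap, because the elements of $S$ have equal parity.

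*Step 3: Inequality (11) holds and every stage ends.* For a single step, $\|d_n\|^2<2b_n^2$ and $\langle d_n,u_n\rangle=b_n\theta L_n$. Hence (11) holds whenever

$$2b_n\le\gamma_n\theta L_n. \tag{17}$$

Choose $L_0$ so large that (17) and $L_n\ge1$ hold up to the start of the first window. At all later indices, (14) gives $\beta_n\le\theta^2/M$. There we have

$$b_n\le2\beta_n,\qquad B\le2(\beta_n+\beta_{n+1})\le4\theta^2,$$

and (17) holds as long as $L_n\ge4\theta$. In stage $k\ge1$, (15) shows that $L_n\ge31\theta$ up to the start of $W$. Thus, in every stage, $L_{\min W}\ge31\theta$.

We claim that, at every low index $n$ of the stage with $\min W\le n\le2+\max S$,

$$L_n+4\theta\ge\Big(35\theta+\frac12\sum_{j\in S,\,j<n}\beta_j\Big)\prod_{j=\min W}^{n-1}(1-\beta_j). \tag{18}$$

It holds at $n=\min W$. Suppose that it holds at $n$. By (14), $L_n\ge7\theta$. A single step then satisfies (11), and (15) gives $L_{n+1}+4\theta\ge(1-\beta_n)(L_n+4\theta)$. So a single step preserves (18).

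Consider a double step. By (13), both $\gamma_n-1$ and $\gamma_{n+1}-1$ are at least $1-\theta^2$. Since $\theta\le1/32$, we get

$$Y\ge\max\{6\theta,L_n/2\},\qquad y\ge\min\{1,Y\}\ge6\theta,\qquad Z\ge5\theta\ \text{ if } y<y_*.$$

To check (11), we use the following fact, valid for $1<\gamma\le2$:

$$\|x'\|<(\gamma-1)\|x\|\quad\Longrightarrow\quad\|x-x'\|^2<\gamma\langle x-x',x\rangle. \tag{19}$$

Indeed, the triangle inequality gives $\|x-x'-\frac\gamma2x\|<\frac\gamma2\|x\|$, and squaring gives (19).

At index $n$, take $x=L_nz$ and $x'=Yg_0-B(a_k-g_0)$. Since $B<2\theta Y$,

$$\|x'\|^2\le Y^2+B^2<(Y+\theta B)^2=(\gamma_n-1)^2L_n^2 .$$

At index $n+1$, take $x=yg_0$ and $x'=Zf_{n+1}-b_{n+1}g_0$. If $y<y_*$, then $b_{n+1}<2\theta Z$, and the same calculation applies. If $y\ge y_*$, then $\|x'\|=b_{n+1}<(\gamma_{n+1}-1)y$.

At both indices, the step is $x-x'$, and the iterate differs from $x$ by a vector orthogonal to the step. Hence (19) gives (11).

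Suppose that the stage continues, that is, $y<y_*$. Then $Y<y_*$ and $L_n<2y_*$. By (13),

$$\begin{aligned}
Z&=L_n+\beta_n(1-Y)-(2-\gamma_n)L_n-(2-\gamma_{n+1})y-\theta(B+b_{n+1})\\
&\ge L_n+\beta_n(1-y_*-2My_*-2\theta)-4\theta\beta_{n+1}\\
&\ge L_n+\tfrac12\beta_n-4\theta\beta_{n+1}.
\end{aligned}$$

Thus $L_{n+2}+4\theta\ge(1-\beta_{n+1})(L_n+4\theta+\beta_n/2)$. This proves (18).

If the stage continued after its last double step, then (13), (14) and (18) would give $L_{2+\max S}\ge\varepsilon/12\ge y_*$. But $L_{2+\max S}\le Z\le y<y_*$. Hence every stage ends.

*Step 4: The weights.* For a high index $n$, put $\omega_n=1/\langle d_n,g_0\rangle$. Then $\omega_nd_n$ is $g_0$ minus a nonnegative multiple of $f_n$. All iterates have nonnegative $f_n$-coordinates, and high iterates have zero $f_n$-coordinate. Therefore

$$\omega_n\langle d_n,u_j\rangle\le\langle g_0,u_j\rangle\ \text{ for all } j,\qquad \omega_n\langle d_n,u_n\rangle=\langle g_0,u_n\rangle,\qquad \omega_n^2\langle d_n,u_n\rangle\le1.$$

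At low indices $j$, we have $\langle g_0,u_j\rangle=0$ and $\langle d_j,u_j\rangle>0$. So (12) holds for high $n$, whatever positive weights the low indices receive.

The low indices form finite runs of consecutive integers, on each of which $k$ and $z$ are constant. We treat the runs in order. On a run $R$, put $\omega_n=\pi_R/\langle d_n,z\rangle$, with $\pi_R>0$ to be chosen. The denominator is positive by (11). For $n\in R$, the vector $d_n$ lies in the span of $z,g_0,\dots,g_k$. There are four cases.

- If $j\in R$, both sides of the first inequality in (12) equal $\pi_RL_j$.
- If $j$ is low and later than $R$, then $u_j$ is orthogonal to this span. The left side is zero.
- If $j$ is low and earlier than $R$, the right side is a positive number that is already fixed. There are finitely many such $j$, so a small $\pi_R$ suffices.
- If $j$ is high, then (16) and $y\ge6\theta$, applied in the stage containing $j$, give $\|u_j\|\le7\langle g_0,u_j\rangle$. It suffices that $\omega_n\|d_n\|\le1/7$ on $R$.

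Choose $\pi_R$ small enough for the last two cases and for $\omega_n^2\langle d_n,u_n\rangle\le1$ on $R$. Then (12) holds, and Lemma 7 applies.

Finally, $\langle u_n,g_0\rangle=0$ at every low index, whereas $\langle u_n,g_0\rangle\ge y_*$ once in every stage. Hence the iterates do not converge weakly. □

**Theorem 2.** *Let $\lambda>0$, $\gamma_n\in(0,2]$ and $\beta_n\in(0,1)$. If (A1), (A2) and (A4) hold, then the parameters are admissible for all problems in Hilbert spaces. If $\inf\gamma_n>0$, these three conditions are also necessary.*

**Proof.** Necessity follows from Theorem 1 and Lemma 8.

For sufficiency, put $m_k=\min\{E_k,E_{k+1}\}$. Lemma 4(b) gives $v_{k+1}\le K(\sqrt{m_k}+\beta_k)$. By Lemma 4(a) and the boundedness of $\{E_k\}$,

$$\sum_{k\in W_n(1)}(\beta_k+\sigma_k+\sigma_{k+1})m_k\le K.$$

The Cauchy–Schwarz inequality now yields

$$\sum_{k\in W_n(1)}\beta_kv_{k+1}\le K\Big(\sum_{k\in W_n(1)}\frac{\beta_k^2}{\beta_k+\sigma_k+\sigma_{k+1}}\Big)^{1/2}+K\sup_{k\ge n}\beta_k .$$

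The right side tends to zero, and Lemma 4(c) applies. □

**Remark 1.** *Condition (A4) holds if $\beta_n=o(\sigma_n+\sigma_{n+1})$. In particular, it holds under the assumptions of Theorem 2 of [11]. We have not determined the exact condition in infinite dimensions when $\inf\gamma_n=0$. In that case, given (A1) and (A2), condition (A3) is necessary and (A4) is sufficient.*

## 5. Examples and Comparison with Exact Projections

The *exact algorithm* is (4) with $C_n=C$ and $Q_n=Q$. The next theorem shows that the failures at the endpoints, and for periodic step sizes, are caused by the half-spaces.

**Theorem 3.** *Assume (A2). In any Hilbert spaces, the exact algorithm converges in norm to $(u^*,0)$ in each of the following cases:*

*(a) $0<\lambda\le4/3$, $\gamma_n\equiv\gamma\in(0,2]$ and $\sum|\beta_{n+1}-\beta_n|<\infty$;*

*(b) $0<\lambda<4/3$, and $\{\gamma_n\}\subset(0,2]$ is periodic and not identically $2$.*

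**Proof.** (a) Here $\bar w_n=Tw_n$ for a fixed mapping $T$. The proof of Lemma 3, applied to the differences between two inputs, shows that $T$ is nonexpansive for $|\cdot|$, because $\kappa\ge0$.

Clearly $\Phi\times\{0\}\subseteq\operatorname{Fix}T$. Conversely, let $(u,e)$ be a fixed point, and put $r=(I-P_Q)Au$ and $\mu=\gamma/\|A\|^2$. Then $\lambda e=-\mu A^*r$ and $u=P_C(u+e)$. For $z\in\Phi$,

$$0\ge\lambda\langle e,z-u\rangle=\mu\langle r,Au-Az\rangle\ge\mu\|r\|^2.$$

Hence $r=0$, $e=0$ and $u\in\Phi$. Now apply Lemma 1 with $f=\mathbf h$.

(b) Lemmas 3 and 4 hold for the exact algorithm, with the same proofs, if $c$ and $q$ in the definition of $v_n$ are taken to be the distances to $C$ and $Q$. Since $I-P_C$ and $I-P_Q$ are fixed nonexpansive mappings, Lemma 4(b) gives $E_{n+1}\le K(E_n+\beta_n^2)$.

In each period, some $\sigma_k$ equals a fixed positive number. So Lemma 4(a) gives $\sum_{k\in W_n(1)}E_k\le K$. By Lemma 4(b) and the Cauchy–Schwarz inequality,

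$$\sum_{k\in W_n(1)}\beta_kv_{k+1}\le K\sup_{k\ge n}\sqrt{\beta_k}\to0.$$

Lemma 4(c) completes the proof. □

In both examples below, $\beta_n=1/(n+2)$.

**Example 1.** *Let $\lambda<4/3$ and $\gamma_n=2-(n+2)^{-s}$ with $s>0$. If $s<1$, then $\beta_n=o(\sigma_n)$, and the parameters are admissible in all Hilbert spaces. If $s\ge1$, then $\sigma_n\le2\beta_n$, so (A3) fails and they are not admissible even in the plane. The case $s=1$ shows that the Krasnosel'skiĭ–Mann condition $\sum\sigma_n=\infty$ does not suffice.*

**Example 2.** *Let $\{\gamma_n\}\subset(0,2]$ have period $P$. The mass of each residue class modulo $P$ in $W_n(1)$ tends to $1/P$. Hence (A3) holds exactly when some $\gamma_n$ differs from $2$, and (A4) holds exactly when no two consecutive terms equal $2$.*

Table 1 collects some consequences of Theorems 1–3.

**Table 1.** Whether strong convergence to $(u^*,0)$ is guaranteed when $\beta_n=1/(n+2)$.

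| $\lambda$ | $\gamma_n$ | Exact projections, Hilbert spaces | Half-spaces, finite dimensions | Half-spaces, Hilbert spaces |
|---|---|---|---|---|
| $<4/3$ | constant, $<2$ | yes | yes | yes |
| $<4/3$ | $1,2,1,2,\dots$ | yes | yes | yes |
| $<4/3$ | $1,2,2,1,2,2,\dots$ | yes | yes | no |
| $<4/3$ | $2,2,2,\dots$ | yes | no | no |
| $4/3$ | constant, $\le2$ | yes | no | no |
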